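\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\op}[1]{\text{\normalfont\textsc{#1}}}
\begin{document}
\title{Buffer Overflow Management without Class Segregation:\\ The Deterministic Ratio of Preemptive Multi-Queue\\ FIFO Switches Is Exactly $59/29$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study a network switch with several FIFO queues of limited capacity. Packets have arbitrary values, stored packets may be preempted, and one packet is sent per time step. The goal is to maximize the total value sent. If each queue is reserved for one value (class segregation), a greedy algorithm is 2-competitive. If values may be mixed within a queue, the best published competitive ratio for unrestricted values has been 3 since 2004, against a lower bound of 2.

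We determine the optimal deterministic ratio in the worst case over the number of queues and their capacities. It is $59/29\approx2.0345$. The upper bound is attained by a new algorithm, \op{auction}, in which each queue computes a bid from its own history and the highest bidder is served. The matching lower bound uses many queues of capacity 2, and no other capacity forces a ratio above 2. Indeed, \op{auction} is 2-competitive if no queue has capacity 2, its ratio is at most an absolute constant below 2 if all capacities are at least 3, and it is $1.96$-competitive if all capacities are at least 2000.
\end{abstract}

\section{Introduction}

A switch that supports Quality of Service must decide which packets to give up when traffic exceeds its resources. In the usual abstraction, each packet has a value that represents its class of service. Packets wait in bounded queues, the queues share one outgoing link, and the switch tries to maximize the value that it sends without knowing future arrivals.

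Al-Bawani and Souza~\cite{AS13} studied switches with \emph{class segregation}, in which every queue holds packets of a single value. They showed that always sending a most valuable packet secures at least half of the optimal benefit. This rule is no longer available when classes share a first-in-first-out (FIFO) queue. A valuable packet may then stand behind cheap ones, and the switch can reach it only by spending time on them or by throwing them away. We ask how much this costs. Is the factor 2 still achievable without segregation, and if not, what replaces it?

\paragraph{Model and Notation.} We use the preemptive multi-queue model of Azar and Richter~\cite{AR05,AR04}. There are $n$ initially empty FIFO queues, and queue $q$ can store $B_q\ge1$ packets. In an \emph{arrive event}, a packet with a positive real value arrives at a queue chosen by the adversary. It is either rejected or appended to that queue. Any stored packet may be \emph{preempted}, that is, deleted, at any time. Each time step consists of any number of arrive events followed by a \emph{send event}, in which the algorithm may send the first packet of one queue. An input has finitely many arrive events, and send events continue until the queues are empty.

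The \emph{benefit} of an algorithm is the total value that it sends. An online algorithm \op{alg} is \emph{$c$-competitive} if $\op{opt}\le c\cdot\op{alg}$ on every input, where \op{opt} is an optimal offline algorithm and each name also stands for the corresponding benefit. We write $x^+=\max\{x,0\}$ for a real number $x$.

\paragraph{Related Work.} Azar and Richter~\cite{AR05} reduced the multi-queue problem to admission control for one queue, losing a factor of 2. They then used their zero-one principle to prove that the algorithm \op{transmit-largest-head} is 3-competitive~\cite{AR04}. Itoh and Takahashi~\cite{IT06} refined this to $3-1/\alpha$ for values in $[1,\alpha]$, and Kobayashi, Miyazaki and Okabe~\cite{KMO17} obtained better bounds for two values. To our knowledge, no ratio below 3 has been published for unrestricted values, and the largest published lower bound is $2-1/n$, for unit values and unit capacities~\cite{AR05}. For a single queue, the best published bounds are $1.419$~\cite{KMS05} and $\sqrt3$~\cite{EW09}. Goldwasser~\cite{G10} surveys these models.

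With class segregation, the greedy algorithm is 2-competitive for all capacities~\cite{AS13}. Sharper bounds in terms of the values appear in~\cite{AS13,IY13,KKM15}. They tend to 2 when there are many nearly equal values.

For unit values and a common capacity $B$, Albers and Schmidt~\cite{AS05} gave a deterministic algorithm with ratio $17/9$ for large $B$ and with the optimal ratio $13/7$ for $B=2$. Azar and Litichevskey~\cite{AL06} approach $e/(e-1)$ when $B\gg\log n$. Bienkowski~\cite{B14} showed that, for every $B$, even randomized algorithms cannot beat $e/(e-1)$ as $n$ grows.

\paragraph{Our Contribution.} We give a deterministic algorithm, \op{auction}, that is $59/29$-competitive for any number of queues, any capacities and any values. We also show that no deterministic algorithm achieves a smaller constant. The guarantees depend on the capacities as follows.
\begin{center}
\begin{tabular}{l|l|l}
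Capacities & Ratio of \op{auction} & Lower bound as $n\to\infty$\\ \hline
arbitrary & $59/29$ & $59/29$, with all $B_q=2$ (Theorem~\ref{thm:lower})\\
all $B_q\ne2$ & $2$ & $2$, with all $B_q=1$~\cite{AR05}\\
all $B_q\ge3$ & an absolute constant $c^*<2$ & $e/(e-1)$~\cite{AS05,B14}\\
all $B_q\ge2000$ & $1.96$ & $e/(e-1)$~\cite{AS05,B14}
\end{tabular}
\end{center}
Thus giving up class segregation raises the optimal worst-case deterministic ratio from $2$ to exactly $2+1/29$, and the increase is due entirely to queues of capacity 2. The upper bounds extend to input-queued crossbar switches and to links whose availability varies over time (Remark~\ref{rem:general}). We do not determine the optimal ratio for a fixed capacity $B\ge3$, for a fixed number of queues, or for randomized algorithms.

The algorithm draws on three known ideas. Slicing values at thresholds underlies the zero-one principle~\cite{AR04}. Allocating by prices that fall with use is standard in online matching~\cite{KP00,AL06,BJN07}. Preempting cheap packets that stand ahead of valuable ones is the basis of the best single-queue algorithms~\cite{KMS05,EW09}. The new ingredient is that the slices move. An arrival stretches the slices that receive the new packet and pushes the lowest slices out of the queue. This one operation decides which packets are preempted and pays for their loss. It reduces the design of an algorithm, for any number of queues and any values, to a finite system of inequalities for each capacity.

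\section{An Online Algorithm \op{auction}}

Each queue is described by a continuum of \emph{layers} $\theta\ge0$. A stored packet belongs to all layers below some level. Every layer runs a copy of a finite automaton of the following kind.

\begin{definition}
Let $c>1$. A \emph{$c$-scheme for capacity $B$} consists of a number $S\ge0$ and a finite set of states. Each state $\sigma$ has a \emph{size} in $\{0,\dots,B\}$, two numbers $y_\sigma,\beta_\sigma\in[0,1]$, and a function $H_\sigma:\{0,\dots,B\}\to[0,\infty)$. The only state of size $0$ is the \emph{empty} state, with $y=1$, $\beta=0$ and $H(\ell)=S+\ell$. The only state of size $B$ is the \emph{full} state, with $y=0$, $\beta=1$ and $H\equiv0$. Furthermore:
\begin{enumerate}[(S1)]
\item Every state satisfies $\beta_\sigma\le c(1-y_\sigma)$ and
\[1-\beta_\sigma\le H_\sigma(\ell+1)-H_\sigma(\ell)\le y_\sigma\qquad(0\le\ell<B).\]
\item Every state $\sigma$ of size $k\le B-2$ is assigned a state $\sigma^+$ of size $k+1$ and a number $\lambda_\sigma\in(0,1]$ such that $y_{\sigma^+}=\lambda_\sigma y_\sigma$ and
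\[H_{\sigma^+}(\ell+1)\le\lambda_\sigma H_\sigma(\ell)\qquad(0\le\ell<B).\]
\item Every state $\sigma$ of size $k\ge1$ is assigned a state $\sigma^-$ of size $k-1$ such that $y_{\sigma^-}\ge y_\sigma$ and
\[H_{\sigma^-}(\ell)-H_\sigma(\ell)\le c-\beta_\sigma\qquad(0\le\ell\le B).\]
\end{enumerate}
If $\sigma$ has size $B-1$ or $B$, we let $\sigma^+$ be the full state and put $\lambda_\sigma=1$.
\end{definition}

Informally, a layer accounts for one unit of value in each of its own packets, and for $1-y$ units in every other packet of the queue. It bids $\beta$ for the link. The condition $\beta\le c(1-y)$ keeps this bid affordable even if the packet that is sent lies outside the layer. The function $H$ is used only in the analysis, where $\ell$ is the length of the corresponding queue of \op{opt}.

By (S1), every $H_\sigma$ is non-decreasing. Together with (S2) and the definition of the full state, this shows that every state satisfies
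\begin{equation}\label{eq:H}
H_{\sigma^+}(\ell')\le\lambda_\sigma H_\sigma(\ell)\qquad\text{for }\ell'\in\{\ell,\ell+1\},\ 0\le\ell\le\ell'\le B .
\end{equation}

We now define \op{auction}. Each queue uses a $c$-scheme for its own capacity $B$. It maintains a \emph{level} $r_p>0$ for each stored packet $p$, and a state $\sigma(\theta)$ for each $\theta\ge0$, such that
\begin{equation}\label{eq:size}
\text{the size of $\sigma(\theta)$ is the number of stored packets $p$ with $r_p>\theta$.}
\end{equation}
Initially all layers are empty. The map $\theta\mapsto\sigma(\theta)$ will always be a step function with finitely many steps. We abbreviate $y_{\sigma(\theta)}$ to $y_\theta$, and likewise for $\beta$, $\lambda$ and $H$. The \emph{bid} of the queue and the \emph{nominal value} of a level $r\ge0$ are
\[b=\int_0^\infty\beta_\theta\,d\theta,\qquad V(r)=r+\int_r^\infty(1-y_\theta)\,d\theta .\]
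The function $V$ is continuous, non-decreasing and unbounded. An empty queue bids $0$.

\medskip\noindent\emph{At a send event}, \op{auction} selects a non-empty queue with the highest bid, if there is one, and sends its first packet $p$. In this queue it replaces $\sigma(\theta)$ by $\sigma(\theta)^-$ for all $\theta<r_p$.

\medskip\noindent\emph{At the arrival} of a packet of value $v$, \op{auction} rejects the packet if $v\le V(0)$. Otherwise it takes the least $r>0$ with $V(r)=v$ and proceeds as follows.
\begin{enumerate}[(1)]
\item If the queue holds $B$ packets, preempt one of lowest level. Append the new packet and give it level $r$.
\item Using the states from before the arrival, define
\[\tau(\theta)=r-\int_\theta^r\frac{dt}{\lambda_t}\qquad(0\le\theta\le r).\]
For each $\theta<r$, give layer $\theta$ the state $\sigma(\theta)^+$ and move it to position $\tau(\theta)$. Replace each level $r_p<r$ by $\tau(r_p)$.
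\item Delete the layers at negative positions, and preempt all packets whose level is now at most $0$.
\end{enumerate}
The map $\tau$ is continuous and strictly increasing, with $\tau(0)\le0$ and $\tau(r)=r$. Hence the remaining layers again occupy $[0,\infty)$. Levels have no effect on the FIFO order of the stored packets.

\begin{theorem}\label{thm:scheme}
If every queue uses a $c$-scheme for its capacity, then \op{auction} is $c$-competitive.
\end{theorem}

The next three lemmas concern a single queue. A prime marks a quantity just after the event under consideration, and $v_p$ is the value of packet $p$.

\begin{lemma}\label{lem:value}
After every event, \eqref{eq:size} holds, and $v_p\ge V(r_p)$ for every stored packet $p$.
\end{lemma}
\begin{proof}
Sending a packet preserves \eqref{eq:size}. By (S3), it does not decrease any $y_\theta$, so it does not increase $V$.

Consider an accepted packet. If the queue was full, let $f$ be the lowest level. The full layers are exactly those below $f$. They have $y_\theta=0$, so $V(f)=V(0)<v$ and therefore $r>f$. Step (1) thus leaves $B$ packets in each full layer and adds one packet to every other layer below $r$. If the queue was not full, it adds one packet to every layer below $r$. In both cases the new counts are the sizes of the states $\sigma(\theta)^+$. Steps (2) and (3) move layers and levels together, so \eqref{eq:size} holds afterwards.

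Nothing changes in the layers $\theta\ge r$. This proves the second claim for all packets of level at least $r$, including the new one. Let $p$ be a surviving packet with $r_p<r$. After step (1), the layers in $[r_p,r)$ do not contain $p$, so they have at most $B-1$ packets. Thus (S2) applies to each of them, and a change of variables gives
\[\int_{\tau(r_p)}^r y'_\theta\,d\theta=\int_{r_p}^r\frac{y_{\sigma(\theta)^+}}{\lambda_\theta}\,d\theta=\int_{r_p}^r y_\theta\,d\theta .\]
The left side is $V'(r)-V'(r'_p)$ and the right side is $V(r)-V(r_p)$. Hence $V'(r'_p)=V(r_p)\le v_p$.
\end{proof}

For $0\le\ell\le B$, define the potential of the queue by
\[\Phi(\ell)=\int_0^\infty\bigl(S+\ell-H_\theta(\ell)\bigr)\,d\theta .\]
Empty layers contribute nothing, so $\Phi\equiv0$ for an empty queue. Integrating (S1) gives
\begin{equation}\label{eq:slope}
V(0)\le\Phi(\ell+1)-\Phi(\ell)\le b\qquad(0\le\ell<B).
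\end{equation}

\begin{lemma}\label{lem:arrive}
When a packet of value $v$ arrives, $\Phi'(\ell)\ge\Phi(\ell)$ for all $\ell$, and $\Phi'(\ell+1)\ge\Phi(\ell)+v$ for all $\ell<B$.
\end{lemma}
\begin{proof}
If the packet is rejected, then $\Phi'=\Phi$ and $v\le V(0)$, and we apply \eqref{eq:slope}. Otherwise let $\ell'\in\{\ell,\ell+1\}$ with $\ell'\le B$. The layers deleted in step (3) have $H\ge0$. So, by \eqref{eq:H},
\[\int_0^rH'_\theta(\ell')\,d\theta\le\int_0^r\frac{H_{\sigma(\theta)^+}(\ell')}{\lambda_\theta}\,d\theta\le\int_0^rH_\theta(\ell)\,d\theta .\]
Therefore the interval $[0,r)$ contributes at least $(\ell'-\ell)r$ to $\Phi'(\ell')-\Phi(\ell)$. The layers in $[r,\infty)$ are unchanged, and by (S1) they contribute at least $(\ell'-\ell)\int_r^\infty(1-y_\theta)\,d\theta$. These two bounds add up to $(\ell'-\ell)V(r)=(\ell'-\ell)v$.
\end{proof}

\begin{lemma}\label{lem:send}
When a queue with bid $b$ sends a packet $p$, we have $c\,v_p+\Phi'(\ell)-\Phi(\ell)\ge b$ for all $\ell$.
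\end{lemma}
\begin{proof}
Using (S3), then the inequality $\beta_\theta\le c(1-y_\theta)$, and finally Lemma~\ref{lem:value}, we obtain
\begin{align*}
\Phi(\ell)-\Phi'(\ell)&\le\int_0^{r_p}(c-\beta_\theta)\,d\theta\\
&\le\int_0^{r_p}(c-\beta_\theta)\,d\theta+\int_{r_p}^\infty\bigl(c(1-y_\theta)-\beta_\theta\bigr)\,d\theta
=c\,V(r_p)-b\le c\,v_p-b .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
We may assume that \op{opt} accepts only packets that it later sends. At any moment, let $\ell_q$ be the length of its queue $q$, let $A^*$ be the total value that it has accepted, and let $A$ be the total value that \op{auction} has sent. We claim that
\[Z=c\,A-A^*+\sum_q\Phi_q(\ell_q)\]
does not decrease in any event. For an arrive event this is Lemma~\ref{lem:arrive}.

At a send event, let $b$ be the highest bid, and let \op{opt} move first. By \eqref{eq:slope}, its move lowers $Z$ by at most $b$. If all queues of \op{auction} are empty, then $b=0$. Otherwise, by Lemma~\ref{lem:send}, the move of \op{auction} raises $Z$ by at least $b$. This proves the claim.

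Initially $Z=0$. At the end all queues are empty, and $Z=c\cdot\op{auction}-\op{opt}$.
\end{proof}

\begin{remark}\label{rem:general}
Suppose that each send event comes with a family of feasible sets of queues, closed under taking subsets, and that an algorithm sends one packet from each queue of one feasible set. Assume that from some time on every single queue is feasible. Let \op{auction} serve a feasible set of non-empty queues with the largest total bid, preferring larger sets in case of ties. The set served by \op{opt} has no larger total bid, so the same proof gives Theorem~\ref{thm:scheme}. This covers input-queued crossbar switches, where the feasible sets are matchings. It also covers a wireless base station that can reach only some of its users in each step.
\end{remark}

\subsection{The Case of Capacities One and Two}

It remains to construct schemes. We begin with the two capacities for which our bounds are tight.

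\begin{theorem}\label{thm:small}
There is a $2$-scheme for capacity $1$ and a $59/29$-scheme for capacity $2$.
\end{theorem}

Both come from the following construction, which we will also use for larger capacities. For a given $c>1$, write
\[\kappa=c-1,\qquad D(y)=(c-\kappa/y)^+\quad(0<y\le1).\]
The function $D$ is non-decreasing, and $D(1)=1$.

\begin{lemma}\label{lem:family}
Let $0=y_0<y_1\le\dots\le y_B=1$, let $\rho_0=0$, and let $\rho_1,\dots,\rho_B\ge0$. For $0\le j<i\le B$, put
\[M_i=B+\rho_i+1,\qquad y_{i,j}=y_i\prod_{u=1}^j\frac{M_i-u}{M_i-u+\kappa}.\]
There is a $c$-scheme for capacity $B$ provided that
\begin{align}
y_{i+1}(B+\rho_{i+1})-y_i(B+\rho_i)&\le\kappa+y_i&&(0\le i<B),\label{eq:a}\\
\sum_{j=1}^{i-1}D(y_{i,j})&\le\rho_i&&(1\le i\le B).\label{eq:b}
\end{align}
\end{lemma}
\begin{proof}
The states are the full state, denoted $(0,0)$, and the pairs $(i,j)$ with $0\le j<i\le B$. The size of $(i,j)$ is $B-i+j$. The transitions are
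\[(i,j)^+=(i,j+1)\ \text{ if }j+1<i,\qquad(i,j)^-=(i,j-1)\ \text{ if }j\ge1,\qquad(i,0)^-=(i+1,0)\ \text{ if }i<B.\]
Fix $i\ge1$. Put $d_t=1$ for $t\le0$ and $d_t=D(y_{i,t})$ for $1\le t<i$. This sequence is non-increasing. Define $\eta$ on the integers below $i$ by $\eta(0)=\rho_i$ and $\eta(t-1)-\eta(t)=d_t$. By \eqref{eq:b}, we have $\eta\ge0$. Give the state $(i,j)$ the data
\[y=y_{i,j},\qquad\beta=1-y_{i,j}\,d_j,\qquad H(\ell)=y_{i,j}\,\eta(j-\ell).\]
Then $(B,0)$ is the empty state, with $S=\rho_B$.

For (S1), note that $\beta=1-y$ if $j=0$, and $\beta=\min\{1,c(1-y)\}$ if $j\ge1$. Moreover, $H(\ell+1)-H(\ell)=y\,d_{j-\ell}$ lies between $y\,d_j=1-\beta$ and $y$. The full state satisfies (S1) trivially. Condition (S2) holds with equality for $\lambda=y_{i,j+1}/y_{i,j}$.

For (S3), first let $j\ge1$. The function $H_{(i,j-1)}-H_{(i,j)}$ is non-decreasing in $\ell$, since its increments are $y_{i,j-1}d_{j-1-\ell}-y_{i,j}d_{j-\ell}\ge0$. At $\ell=B$ it equals
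\[y_{i,j-1}(M_i-j)-y_{i,j}(M_i-j-1)=c\,y_{i,j}\le c-\beta_{(i,j)}.\]
Now let $j=0$ and $0\le i<B$. Here $H_{(i,0)}(\ell)=y_i(\ell+\rho_i)$, so $H_{(i+1,0)}-H_{(i,0)}$ is again non-decreasing in $\ell$. By \eqref{eq:a}, its value at $\ell=B$ is at most $\kappa+y_i=c-\beta_{(i,0)}$. In both cases $y_{\sigma^-}\ge y_\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
We apply Lemma~\ref{lem:family}. For $B=1$ and $c=2$, take $(y_1,\rho_1)=(1,0)$. For $B=2$ and $c=59/29$, take
\[(y_1,\rho_1)=(15/29,\,0),\qquad(y_2,\rho_2)=(1,\,17/29).\]
Both instances of \eqref{eq:a} are equalities, with values $30/29$ and $45/29$. Finally, $y_{2,1}=5/7$ and $D(5/7)=17/29=\rho_2$, which is \eqref{eq:b}.
\end{proof}

\subsection{The Case of Larger Capacities}

From capacity 3 onwards, the ratio drops below 2.

\begin{theorem}\label{thm:large}
There is a constant $c^*<2$ such that every capacity $B\ge3$ has a $c^*$-scheme. Every capacity $B\ge2000$ has a $1.96$-scheme.
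\end{theorem}

We will use the inequality
\begin{equation}\label{eq:sub}
D(yz)\le D(y)D(z)\qquad(0<y,z\le1).
\end{equation}
To see it, write $1/y=1+a$ and $1/z=1+a'$ with $a,a'\ge0$. It then reads $(1-\kappa(a+a'+aa'))^+\le(1-\kappa a)^+(1-\kappa a')^+$. If the left side is positive, so are both factors on the right, and the claim follows by multiplying out.

\begin{lemma}\label{lem:three}
There is a $1.999$-scheme for capacity $3$.
\end{lemma}
\begin{proof}
Take $S=1.025$ and the following states. All values of $y$, $\beta$ and $H$ are in thousandths.
\begin{center}
\begin{tabular}{l|c|r|r|rrrr|l|l|c}
$\sigma$&size&$y$&$\beta$&$H(0)$&$H(1)$&$H(2)$&$H(3)$&$\sigma^+$&$\sigma^-$&(S3)\\ \hline
empty&0&1000&0&1025&2025&3025&4025&$P_1$&&\\
$P_1$&1&801&397&218&821&1622&2423&$P_2$&empty&1999\\
$P_2$&2&576&844&0&156&590&1166&full&$Q_1$&1998\\
$Q_1$&1&710&290&190&900&1610&2320&$Q_2$&empty&1995\\
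$Q_2$&2&568&848&0&152&720&1288&full&$Q_1$&1880\\
$R_2$&2&333&667&0&333&666&999&full&$Q_1$&1988\\
full&3&0&1000&0&0&0&0&full&$R_2$&1999
\end{tabular}
\end{center}
Condition (S1) can be read off each row. Condition (S2) holds for the empty state, $P_1$ and $Q_1$ with $\lambda=801/1000$, $576/801$ and $4/5$, respectively. The last column lists $\beta_\sigma+\max_\ell(H_{\sigma^-}(\ell)-H_\sigma(\ell))$, also in thousandths. Since $y_{\sigma^-}\ge y_\sigma$ in each case, (S3) holds.
\end{proof}

\begin{lemma}\label{lem:four}
For every $B\ge4$ there is a $c$-scheme for capacity $B$ with $c<2$.
\end{lemma}
\begin{proof}
First let $c=2$. The product in Lemma~\ref{lem:family} then telescopes to $y_{i,j}=y_i(1-j/M_i)$. We look for parameters that satisfy \eqref{eq:a} and the following strengthening of \eqref{eq:b}: for each $i$, either \eqref{eq:b} is strict, or $y_{i,j}<1/2$ for all $1\le j<i$.

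This suffices. For $c$ slightly below 2, multiply $y_1,\dots,y_{B-1}$ and $B+\rho_B$ by $\kappa$, and keep the other parameters. Both sides of \eqref{eq:a} are multiplied by $\kappa$, and \eqref{eq:b} remains true by continuity.

For $B=4$, let $(y_i,\rho_i)$, for $i=1,\dots,4$, be
\[(1/4,\,0),\quad(9/16,\,0),\quad(4/5,\,3/4),\quad(1,\,8/5).\]
The products $y_i(B+\rho_i)$ are $1$, $9/4$, $19/5$ and $28/5$, so \eqref{eq:a} holds. We have $y_{2,1}=9/20<1/2$. For $i=3$ and $i=4$, inequality \eqref{eq:b} reads
\[\tfrac{37}{76}+\tfrac1{12}<\tfrac34\qquad\text{and}\qquad\tfrac{23}{28}+\tfrac{13}{23}+\tfrac16<\tfrac85 .\]

For $B\ge5$, take $y_i=i/B$ and $\rho_i=(i-1)/2$ for $i\ge1$. Then \eqref{eq:a} holds with equality. Let $M=M_B=(3B+1)/2$ and $T=\sum_{j=1}^{B-1}D(1-j/M)$. We claim that
\begin{equation}\label{eq:T}
T<\frac{M-2}{3}=\frac{B-1}{2}.
\end{equation}
The function $f(t)=2-M/(M-t)$ is concave on $[0,M/2]$, with $f(0)=1$, $f(M/2)=0$ and integral $M(1-\ln2)$. Put $J=\lfloor M/2\rfloor$ and $\delta=M/2-J$, so that $f(J)\le4\delta/M$. By concavity, the trapezoid rule with nodes $0,1,\dots,J,M/2$ underestimates the integral. Hence
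\[T\le\sum_{j=1}^Jf(j)\le M(1-\ln2)-\frac12+\frac{(1-\delta)f(J)}2\le M(1-\ln2)-\frac12+\frac{2\delta(1-\delta)}M .\]
So \eqref{eq:T} follows if $M(\ln2-2/3)>1/6+2\delta(1-\delta)/M$. For $B=5$ we have $M=8$ and $\delta=0$, and the left side exceeds $0.21$. For $B\ge6$ we have $M\ge19/2$, the left side exceeds $0.25$, and the right side is at most $1/6+1/19<0.22$. This proves \eqref{eq:T}.

There is nothing to check for $i=1$. For $2\le i\le B$, we use \eqref{eq:sub} and $M_i\le M$ to get
\[\sum_{j=1}^{i-1}D(y_{i,j})\le\Bigl(2-\frac Bi\Bigr)^{+}T\le\frac{i-1}{B-1}\,T<\rho_i .\]
The middle inequality holds because $i(i-1)-(2i-B)(B-1)=(B-i)(B-i-1)\ge0$.
\end{proof}

\begin{lemma}\label{lem:big}
For every $B\ge2000$ there is a $1.96$-scheme for capacity $B$.
\end{lemma}
\begin{proof}
Let $c=49/25$, so that $\kappa=24/25$. In Lemma~\ref{lem:family} we take $\rho_i=\frac{13}{27}(B+1)D(y_i)$ for $i\ge1$, where the $y_i$ are chosen below. Then $M_i\le\frac{40}{27}(B+1)$.

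Since $1+\kappa/x\ge(1+1/x)^\kappa$ for $x>0$, we have $y_{i,j}\le y_i(1-j/M_i)^\kappa$. With $u_0=(24/49)^{25/24}$,
\[\int_0^1D(u^\kappa)\,du=c(1-u_0)-24\bigl(1-u_0^{1/25}\bigr)=0.32487\ldots<\frac{13}{40}.\]
By \eqref{eq:sub} and the monotonicity of $D$, the sum in \eqref{eq:b} is therefore at most $\frac{13}{40}M_iD(y_i)\le\rho_i$.

For \eqref{eq:a}, note that $y_i(B+\rho_i)=\Gamma(y_i)$, where $\Gamma(y)=By+\frac{13}{27}(B+1)(cy-\kappa)^+$. Starting from $y_0=0$, let $y_{i+1}$ be the largest $y\le1$ with $\Gamma(y)-\Gamma(y_i)\le\kappa+y_i$. It remains to show that $y_B=1$.

Suppose that $y_B<1$. Then each of these $B$ inequalities is an equality, and $y_{i+1}-y_i\le(\kappa+y_i)/B$. Consequently
\[\int_{y_i}^{y_{i+1}}\frac{d\Gamma(y)}{\kappa+y}\ge\frac{\kappa+y_i}{\kappa+y_{i+1}}\ge\frac B{B+1}.\]
Summing over $i$ yields
\[\frac{B^2}{B+1}\le\int_0^1\frac{d\Gamma(y)}{\kappa+y}\le(B+1)\Bigl(\ln\frac c\kappa+\frac{13c}{27}\ln\frac{c^2}{c^2-1}\Bigr)=(B+1)\cdot0.9983\ldots\]
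This is impossible, since $B^2/(B+1)^2>0.999$ for $B\ge2000$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
A $c$-scheme is also a $c'$-scheme for every $c'\ge c$. Let $c^*$ be the largest of $1.96$ and the finitely many constants that Lemmas~\ref{lem:three} and~\ref{lem:four} give for $3\le B<2000$. Lemma~\ref{lem:big} covers the remaining capacities.
\end{proof}

Theorems~\ref{thm:scheme}, \ref{thm:small} and~\ref{thm:large} together give our upper bounds.

\begin{corollary}\label{cor:upper}
With the schemes above, \op{auction} is $59/29$-competitive for any number of queues, any capacities and any packet values. It is $2$-competitive if no capacity equals $2$, it is $c^*$-competitive if all capacities are at least $3$, and it is $1.96$-competitive if all capacities are at least $2000$.
\end{corollary}

\section{A Lower Bound}

We conclude by showing that the constant $59/29$ in Corollary~\ref{cor:upper} is best possible.

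\begin{theorem}\label{thm:lower}
For every $c<59/29$ and all sufficiently large $n$, no deterministic online algorithm is $c$-competitive for $n$ queues of capacity $2$.
\end{theorem}

We may assume that $c\ge2$. Suppose that \op{alg} is deterministic and $c$-competitive. We build an input in phases, together with an offline algorithm \op{adv}. Since \op{alg} is deterministic, the schedule of \op{adv} may depend on later choices of \op{alg}.

Each phase starts with a set of $k$ queues, called the \emph{pool}, and a \emph{current value} $v$. No earlier packet has value above $v$, and the pool queues of \op{adv} are empty. The phase ends by selecting $k'$ of these queues as the next pool. A queue that leaves the pool receives no more packets, and \op{adv} sends its contents after the last phase.

We credit to a phase the packets sent from its pool during the phase, as well as the packets sent later from the queues that leave the pool at its end. Let $G$ and $G^*$ be the values credited to the phase for \op{alg} and \op{adv}, respectively. Put
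\[s_0=\frac{5c-9}2\in(0,1).\]
The first kind of phase uses a single value. It is in the style of the lower bounds in~\cite{KP00,AS05}.

\begin{lemma}\label{lem:drain}
There is a phase that keeps the current value and satisfies $k'\le k/3$ and
\[cG-G^*+s_0vk'\le s_0vk+2v.\]
\end{lemma}
\begin{proof}
Two packets of value $v$ arrive at each pool queue. Call a pool queue \emph{untouched} if \op{alg} has not sent from it in this phase. After each send event, as long as there is an untouched queue, one more packet of value $v$ arrives at one such queue. In the preceding send event \op{adv} serves that same queue, so it accepts all these packets. It idles in the send event after which no untouched queue remains.

A touched queue receives no further packets in this phase, so \op{alg} gets at most two packets from it. If some queue stayed untouched forever, then stopping the input late enough would contradict the competitiveness of \op{alg}. Hence all pool queues are touched after some number $t$ of steps. Let $r$ be the number of pool queues that \op{alg} has served twice by then. We have $t\ge k+r$.

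Put $k'=\lfloor(k-r)/3\rfloor$, and let $2k'$ steps pass without arrivals. At least $k'$ pool queues have still been served only once by \op{alg}. Select $k'$ of them as the next pool. The algorithm \op{adv} uses the $2k'$ steps to empty these queues. Thus
\[G\le v(2k-k'),\qquad G^*=v(2k+t-1)\ge v(3k+r-1).\]
Since $c-s_0=3(3-c)/2$ and $3k'\ge k-r-2$, we get
\begin{align*}
\frac{cG-G^*}v+s_0k'&\le(2c-3)k-r+1-\frac{3-c}2(k-r-2)\\
&=s_0k-\frac{c-1}2\,r+4-c\le s_0k+2.\qedhere
\end{align*}
\end{proof}

The second kind of phase raises the current value and exploits the FIFO order.

\begin{lemma}\label{lem:rise}
Let $0\le s<1$, and put $\alpha=(2c+1)/(c-s)$ and $F(s)=c-(1-s)\alpha$. There is a phase that changes the current value to $\alpha v$ and satisfies
\[cG-G^*+s\,\alpha v\,k'\le F(s)\,vk+cv.\]
\end{lemma}
\begin{proof}
Note that $\alpha>1$. We may assume that $k\ge1$. Each pool queue receives a packet of value $v$, followed by a packet of value $\alpha v$. Classify the pool queues by what \op{alg} has sent from them so far in this phase. Let there be $u$ queues from which it has sent nothing, $q$ from which it has sent just one packet, of value at most $v$, $p$ from which it has sent just the packet of value $\alpha v$, and $r$ from which it has sent two packets. The queues of the last two types are empty in \op{alg}, because of the FIFO order and the capacity, respectively.

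The phase ends after the first step $t$ at which $t\ge u+q$. The $k'=u+q$ queues of the first two types form the next pool. One step lowers $u+q$ by at most one, so $t\le u+q+1$. Also $p+q+2r\le t$. Therefore
\begin{equation}\label{eq:count}
p+2r-u\le1 .
\end{equation}
In each queue of the next pool, \op{adv} accepts only the packet of value $\alpha v$, and it sends these packets during the $t\ge k'$ steps. In the other pool queues it keeps both packets. Thus
\[G^*=v(\alpha k+p+r),\qquad G\le v\bigl(q+\alpha p+(1+\alpha)r\bigr).\]
Write $F=F(s)$. The choice of $\alpha$ gives $(1-s)\alpha=c-F$ and $(c-1)\alpha=F+c+1$. Hence
\[\frac{cG-G^*}v+s\alpha k'\le(F-c)u+Fq+(F+c)p+(F+2c)r=Fk+c(p+2r-u),\]
and the lemma follows from \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A direct calculation gives
\[F(s)-s=\frac{s^2+s+c^2-2c-1}{c-s}.\]
The numerator is increasing for $s\ge0$. At $s=s_0$ it equals $(c-1)(29c-59)/4$, which is negative. So $F(s)-s$ is at most a negative constant on $[0,s_0]$. The sequence $s_{i+1}=F(s_i)$ therefore decreases until it reaches a first negative term $s_L$, and $L$ depends only on $c$.

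Start with all $n$ queues in the pool and current value $1$. Apply Lemma~\ref{lem:rise} with $s=s_{L-1},s_{L-2},\dots,s_0$, in this order. The current value is then a number $w$ that depends only on $c$. Next apply Lemma~\ref{lem:drain} until the pool is empty, which takes at most $1+\log_3n$ phases. Every packet sent by either algorithm is credited to exactly one phase. Adding the inequalities of all phases, the terms that involve the intermediate pools cancel, and we are left with
\[c\cdot\op{alg}-\op{adv}\le s_L\,n+w\bigl(cL+2+2\log_3n\bigr).\]
The right side is negative for all sufficiently large $n$. Since $\op{opt}\ge\op{adv}$, this contradicts the assumption that \op{alg} is $c$-competitive.
\end{proof}

\end{document}
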